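\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Rn{\R^n}
\def\Ia{\{1,\dots,\alpha\}}
\def\ip#1{\langle #1\rangle}
\def\norm#1{\Vert #1\Vert}
\def\normmax#1{\Vert #1\Vert_{\infty}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1. }}%
{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\uppercase{The exact synchronization condition for parallel
nonexpansive fixed point algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{footnotesize}
We consider parallel algorithms for an operator of $\Rn$ which is firmly
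nonexpansive in the euclidean norm and nonexpansive in a block maximum norm,
all blocks being updated together at times $p_0<p_1<\cdots$. We prove that
convergence to a fixed point is guaranteed if and only if
$\sum_k2^{-(p_{k+m}-p_k)}=\infty$ for every $m$. This corrects a theorem of
Addou and Benahmed and extends it to unbounded delays. The same criterion
holds, without any simultaneous update, for relaxed nonexpansive operators and
arbitrary block norms. For these, delays and waiting times $o(\log p)$ are
always admissible, and $c\log p$ is not, for any $c>0$. Applications to
monotone operators, variational inequalities and minimization follow.

\medskip\noindent
\textbf{Key words:} asynchronous algorithm, unbounded delays, nonexpansive
operator, maximum norm, fixed point.
\end{footnotesize}
\end{abstract}

\section{Introduction.}\label{int}
The starting point of this work is the paper of Addou and Benahmed \cite{AB}
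on the parallel solution of
\begin{equation}\label{fix}
F(x^*)=x^*,
\end{equation}
where $F:\Rn\to\Rn$ is nonlinear, firmly nonexpansive in the euclidean norm
and nonexpansive in a block maximum norm. Following the linear theory of Bahi
\cite{Bahi}, they ask that all the blocks be updated together at times
$p_0<p_1<\cdots$, and they assert convergence whatever these times are. We
show that a condition on the times is needed, and that the exact one is
\begin{equation}\label{crit}
\sum_{k=0}^\infty 2^{-(p_{k+m}-p_k)}=\infty\qquad\text{for every }m\ge1 .
\end{equation}
Under (\ref{crit}) we prove convergence even with unbounded delays. For each
sequence which violates (\ref{crit}) we construct a divergent algorithm which
is linear and has no delay. We also show that (\ref{crit}) is the exact
condition for relaxed operators $\theta I+(1-\theta)G$, with $G$ nonexpansive
in any block maximum norm. In that case the $p_k$ only have to separate rounds
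in which each block is updated at some moment.

Section \ref{pre} describes the algorithms and the earlier results. The two
convergence theorems are proved in section \ref{conv}, and section \ref{opt}
shows that they are optimal. Section \ref{app} contains applications.

\section{Preliminaries on asynchronous algorithms.}\label{pre}
Let $\Rn=\prod_{i=1}^\alpha\R^{n_i}$ and write $x=(x_1,\dots,x_\alpha)$. Each
factor has an inner product, whose norm is denoted by $|\cdot|$. On $\Rn$ we
use
\[
\ip{x,y}=\sum_i\ip{x_i,y_i},\qquad \norm{x}=\ip{x,x}^{1/2},\qquad
\normmax{x}=\max_i|x_i| .
\]
Distances to subsets of $\Rn$ refer to $\normmax{\cdot}$, and the distance to
the empty set is $+\infty$.

For $p\in\N$ let $J(p)\subset\Ia$ be nonempty, and let $s^i_j(p)$ be integers
with $0\le s^i_j(p)\le p$ and $s^i_i(p)=p$. From $x^0\in\Rn$ the algorithm
computes
\begin{equation}\label{algo}
x_i^{p+1}=\begin{cases}x_i^p&\text{if }i\notin J(p),\\
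F_i(z^{i,p})&\text{if }i\in J(p),\end{cases}
\qquad z^{i,p}=\big(x_1^{s^i_1(p)},\dots,x_\alpha^{s^i_\alpha(p)}\big).
\end{equation}
Thus processor $i$ reads block $j$ with the delay $p-s^i_j(p)$. As in
\cite[Chapter 7]{BT}, it always knows the current value of its own block. The
algorithm is \emph{synchronous} when all delays vanish. The methods of Jacobi
(all blocks at each step) and of Gauss--Seidel (one block at a time, in cyclic
order) are of this kind.

A strictly increasing sequence $\{p_k\}_{k\in\N}$ in $\N$ is a \emph{sequence
of rounds} if, for every $k$,
\begin{itemize}
\item each $i$ belongs to $J(p)$ for some $p$ with $p_k\le p<p_{k+1}$;
\item $s^i_j(p)\ge p_k$ for all $i,j$ and all $p\ge p_{k+1}$.
\end{itemize}
Such a sequence exists as soon as each block is updated infinitely often and
$s^i_j(p)\to\infty$. We put
\[
W_m(k)=p_{k+m}-p_k
\]
and we shall use the hypotheses
\begin{itemize}
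\item[$(h_0)$] $J(p_k)=\Ia$ and $s^i_j(p_k)=p_k$ for all $i,j,k$;
\item[$(h_1)$] $F$ has a fixed point;
\item[$(h_2)$] $\normmax{F(x)-F(y)}\le\normmax{x-y}$ for all $x,y$;
\item[$(h_3)$] $\norm{F(x)-F(y)}^2\le\ip{F(x)-F(y),x-y}$ for all $x,y$;
\item[$(h_4)$] $\sum_k2^{-W_m(k)}=\infty$ for every $m\ge1$.
\end{itemize}
For a synchronous algorithm, any increasing sequence satisfying $(h_0)$ is a
sequence of rounds.

\medskip
\noindent\textbf{Statement of Addou and Benahmed} \cite[Theorem 2]{AB}.
\emph{Under $(h_0)$--$(h_3)$, each synchronous algorithm converges to a
solution of (\ref{fix}).}

\begin{remark}\rm
Theorem \ref{nec} below disproves this statement, for instance when $p_k=k^2$.
It therefore also disproves the version with bounded delays in
\cite[Theorem 3.1]{Ben}. Both proofs deduce the convergence of $\norm{x^p-u}$
from that of $\normmax{x^p-u}$, which the equivalence of the norms does not
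allow. The case of the Jacobi algorithm is not affected.
\end{remark}

Let us situate our results among the known ones. Contractions in a maximum
norm need no bound on the delays; see \cite{BT}, and \cite{FJ} for recent
rates. For nonlinear operators which are only nonexpansive, the closest work
is that of Tseng, Bertsekas and Tsitsiklis \cite{TBT}. It treats scalar
blocks, bounded delays and bounded waiting times between updates, under
further assumptions which involve the set of fixed points. Divergent examples
with growing delays are given in \cite[Chapter 7]{BT}. Hannah and Yin
\cite{HY} admit unbounded delays for operators nonexpansive in the euclidean
norm, but their blocks are drawn at random and their step depends on the
delays. For products of stochastic matrices with positive diagonal, Lorenz
\cite{Lor} obtained a sufficient condition of the form
$\sum_k\delta^{p_{k+1}-p_k}=\infty$ and observed that it permits slowly
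growing intervals. His condition is the linear ancestor of $(h_4)$.

\section{Convergence of the algorithm.}\label{conv}
Throughout this section $\{x^p\}$ is defined by (\ref{algo}) and $\{p_k\}$ is
a sequence of rounds.

\begin{theorem}\label{main}
Suppose $(h_0)$, $(h_1)$, $(h_2)$, $(h_3)$ and $(h_4)$. Then $\{x^p\}$
converges to a fixed point of $F$.
\end{theorem}

\begin{theorem}\label{relax}
Let the spaces $\R^{n_i}$ carry arbitrary norms. Suppose $(h_1)$, $(h_4)$ and
\begin{itemize}
\item[$(h_2')$] $F=\theta I+(1-\theta)G$, where $0<\theta<1$ and $G$ is
nonexpansive for $\normmax{\cdot}$.
\end{itemize}
Then $\{x^p\}$ converges to a fixed point of $F$.
\end{theorem}

The distance to a fixed point may stay constant while some blocks go on
oscillating, so we do not use it to measure progress. We construct instead a
compact product set $Z$ which the iterates fill out during many rounds, and we
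show that $Z$ is a single point. The use of a minimal set together with its
farthest points and its Chebyshev center is borrowed from the fixed point
theorem of Kirk \cite{Kirk}. Taking cluster points modulo a family of small
sets of indices goes back to Fridy \cite{Fridy}.

\subsection{A minimal set.}
Here the block norms are arbitrary and we assume only $(h_1)$, $(h_2)$ and
$(h_4)$. Note that $(h_2')$ implies $(h_2)$.

Call $K\subset\N$ \emph{negligible} if $\sum_{k\in K}\gamma^{W_m(k)}<\infty$
for some $m\ge1$ and some $\gamma\in(0,1)$. Finite sets are negligible, and so
are subsets and finite unions of negligible sets. Since
$W_{m+2}(k)\ge W_m(k+2)$, the set $K$ is negligible whenever $K+2$ is.
Finally, \emph{$\N$ is not negligible}. Indeed, given $m$ and $\gamma$, choose
an integer $c$ with $2^{-c}\le\gamma$. As $W_{cm}(k)$ is the sum of the $c$
numbers $W_m(k+jm)$, $0\le j<c$, we have
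\[
2^{-W_{cm}(k)}\le\sum_{j=0}^{c-1}\gamma^{W_m(k+jm)},
\]
and $(h_4)$ gives $\sum_k\gamma^{W_m(k)}=\infty$.

\begin{lemma}\label{minimal}
There is a nonempty compact set $Z=\prod_iZ_i$ with the following properties.
\begin{enumerate}[(a)]
\item $Z_i\subset F_i(Z)$ for every $i$.
\item For every $\eps>0$ there are $m\ge1$ and a non-negligible set $K$ such
that, for all $k\in K$ and all $i$, the Hausdorff distance between $Z_i$ and
$\{x_i^p:\ p_k\le p\le p_{k+m}\}$ is at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{pf}
For a compact product set $Y=\prod_iY_i$ put
\[
K(Y,m,\eps)=\{k:\ \dist(x^p,Y)<\eps\ \text{ for }p_k\le p\le p_{k+m}\}.
\]
This set shrinks when $m$ increases or $\eps$ decreases. Call $Y$
\emph{persistent} if $K(Y,m,\eps)$ is non-negligible for all $m\ge1$ and
$\eps>0$. A persistent set is nonempty.

If $F(u)=u$, then $\normmax{x^p-u}\le\normmax{x^0-u}$ by induction, so some
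closed ball is persistent. The intersection of a chain of persistent sets is
persistent, because by compactness its $\eps/2$-neighbourhood contains a
member of the chain. By Zorn's lemma there is a minimal persistent set $Z$.

(a) Let $Z'=\prod_i(Z_i\cap F_i(Z))$, and fix $m$ and $\eps$. By compactness
there is $\delta>0$ such that, for each $i$, a point at distance less than
$\delta$ from both $Z_i$ and $F_i(Z)$ is at distance less than $\eps$ from
their intersection. Let $k\in K(Z,m+2,\delta)$ and $p_{k+2}\le p\le
p_{k+m+2}$. The last update of block $i$ before $p$ takes place at a time
$q\ge p_{k+1}$, and it reads values with indices in $[p_k,q]$. As $Z$ is a
product, $\dist(z^{i,q},Z)<\delta$. By $(h_2)$, the point
$x_i^p=F_i(z^{i,q})$ is at distance less than $\delta$ from $F_i(Z)$, as it is
from $Z_i$. Hence
\[
K(Z,m+2,\delta)+2\subset K(Z',m,\eps).
\]
So $Z'$ is persistent, and $Z'=Z$ by minimality.

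(b) Cover each $Z_i$ by finitely many open balls $U$ of radius $\eps/4$
centered in $Z_i$. Let $Z^{i,U}$ be obtained from $Z$ by replacing $Z_i$ with
$Z_i\setminus U$. None of these finitely many sets is persistent. We may
therefore choose $m$ and $\delta\le\eps/2$ such that all the
$K(Z^{i,U},m,\delta)$ are negligible. Then
\[
K=K(Z,m,\delta)\setminus\bigcup_{i,U}K(Z^{i,U},m,\delta)
\]
is not negligible. Let $k\in K$. All the $x_i^p$ with $p_k\le p\le p_{k+m}$
are within $\delta$ of $Z_i$. For each pair $(i,U)$, one of these $p$
satisfies $\dist(x^p,Z)<\delta\le\dist(x^p,Z^{i,U})$. For this $p$, the point
$x_i^p$ is within $\delta$ of $Z_i\cap U$, and so within $\eps$ of every point
of $U$.
\end{pf}

We fix such a set $Z$ for the rest of the section.

\begin{lemma}\label{lyap}
Let $\varphi_i:\R^{n_i}\to[0,\infty)$ be $1$-Lipschitz functions, and suppose
that $\varphi(x)=\max_i\varphi_i(x_i)$ satisfies $\varphi\circ F\le\varphi$.
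For $k\ge1$ put
\[
r_k=\max\{\varphi(x^p):\ p_{k-1}\le p\le p_k\}.
\]
\begin{enumerate}[(a)]
\item For $p\ge p_k$ and all $i$, we have $\varphi(x^p)\le r_k$ and
$\varphi(z^{i,p})\le r_k$.
\item The sequence $\{r_k\}$ is nonincreasing, with limit $\max_Z\varphi$.
\item If $K$ is not negligible, $M\ge1$ and $0<\gamma<1$, then
$r_k-r_{k+M}\le\gamma^{W_M(k)}$ for infinitely many $k\in K$.
\end{enumerate}
\end{lemma}

\begin{pf}
For $p\ge p_k$ the blocks of $z^{i,p}$ have indices in $[p_{k-1},p]$. Induction
on $p$ gives (a), and hence $r_{k+1}\le r_k$. For the infinitely many $k$
provided by Lemma \ref{minimal}(b) we have $r_k\ge\max_Z\varphi-\eps$ and
$r_{k+1}\le\max_Z\varphi+\eps$. This proves (b). Finally
$\sum_k(r_k-r_{k+M})\le Mr_1$, whereas $\sum_{k\in K}\gamma^{W_M(k)}=\infty$.
This proves (c).
\end{pf}

If $Z=\{x^*\}$, then $F(x^*)=x^*$ by Lemma \ref{minimal}(a), and Lemma
\ref{lyap} with $\varphi(x)=\normmax{x-x^*}$ gives $x^p\to x^*$. \emph{For
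both theorems it is thus enough to prove that $Z$ is a single point.}

\subsection{Relaxed operators.}
\begin{pf}[Proof of Theorem \ref{relax}]
Put $\varphi_i(\xi)=\max_{w\in Z_i}|\xi-w|$. Then $r=\max_Z\varphi$ is the
diameter of $Z$.

\medskip\noindent
(\textit{i}) We check that $\varphi\circ G\le\varphi$. Given $x$ and $i$, let
$w\in Z_i$ be farthest from $G_i(x)$. By Lemma \ref{minimal}(a),
$w=\theta v_i+(1-\theta)G_i(v)$ for some $v\in Z$. Therefore
\begin{align*}
\varphi_i(G_i(x))&\le\theta|G_i(x)-v_i|+(1-\theta)|G_i(x)-G_i(v)|\\
&\le\theta\varphi_i(G_i(x))+(1-\theta)\varphi(x),
\end{align*}
which is the claim. By convexity $\varphi\circ F\le\varphi$, and Lemma
\ref{lyap} applies.

\medskip\noindent
(\textit{ii}) Suppose $r>0$. Take $m$ and $K$ from Lemma \ref{minimal}(b) with
$\eps=r/2$. Let $k\in K$ with $k\ge1$, fix $i$ and $w\in Z_i$, and put
$e(p)=r_k-|x_i^p-w|$, which is nonnegative for $p\ge p_k$. If $p\ge p_k$ and
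$i\in J(p)$, step (\textit{i}) and the equality $z^{i,p}_i=x_i^p$ give
\[
|x_i^{p+1}-w|\le\theta|x_i^p-w|+(1-\theta)r_k .
\]
So $e(p+1)\ge\theta e(p)$ for every $p\ge p_k$. At some time in
$[p_k,p_{k+m}]$ we have $|x_i^p-w|\le r/2$, and then $e(p)\ge r/2$. It follows
that $e(p)\ge\theta^{W_{m+1}(k)}r/2$ throughout $[p_{k+m},p_{k+m+1}]$. As $i$
and $w$ are arbitrary,
\[
r_k-r_{k+m+1}\ge\frac r2\,\theta^{W_{m+1}(k)} .
\]
The left side is summable, so $K$ is negligible. This contradiction shows that
$r=0$.
\end{pf}

\begin{remark}\rm
Finite dimension and $(h_1)$ served only to make $\{x^p\}$ relatively compact.
Theorem \ref{relax} therefore holds in a finite product of Banach spaces, with
relative compactness of $\{x^p\}$ in place of $(h_1)$. For $\alpha=1$ this is
the theorem of Ishikawa \cite{Ish} with a constant parameter.
\end{remark}

\subsection{Firmly nonexpansive operators.}
The block norms are again euclidean. Hypotheses $(h_2)$ and $(h_3)$ do not
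imply $(h_2')$, as Proposition \ref{gs} will show. The next lemma gives what
remains true.

\begin{lemma}\label{firm}
Suppose $(h_2)$ and $(h_3)$, and put $\theta=1/(4\alpha)$. Let $h=x-y$ and
$g=F(x)-F(y)$.
\begin{enumerate}[(a)]
\item $|g_i|\le\theta|h_i|+(1-\theta)\normmax{h}$ for every $i$.
\item If $n_i=1$, then $|g_i-\theta h_i|\le(1-\theta)\normmax{h}$.
\item Let $\normmax h\le\rho\le1$, $a\ge0$, $0<b\le1$ and $\Omega\subset\Ia$.
If $|g_i|\ge\rho-a$ for $i\in\Omega$ and $|h_j|\le\rho-b$ for $j\notin\Omega$,
then $|g_i-h_i|^2\le8\alpha a/b$ for $i\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{pf}
Hypothesis $(h_3)$ says that $2F-I$ is nonexpansive for $\norm\cdot$. Let
$\mathcal A$ be the compact convex set of linear maps $A$ such that $A$ is
nonexpansive for $\normmax\cdot$ and $2A-I$ is nonexpansive for $\norm\cdot$.
The convolution of $F$ with a smooth compactly supported probability density
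still satisfies $(h_2)$ and $(h_3)$, so its derivatives lie in $\mathcal A$.
Averaging them on the segment $[y,x]$ and letting the support shrink to $0$,
we find $A\in\mathcal A$ with $g=Ah$.

(a) Let $e$ be a unit vector supported in block $i$. Put $v=A^*e$ and
$\sigma=\sum_j|v_j|$. By duality $\sigma\le1$ and $\norm{2v-e}\le1$. The last
inequality reads $\norm v^2\le\ip{v,e}$, whence
\[
|v_i|\ge\ip{v,e}\ge\sigma^2/\alpha\ge\theta\sigma^2 .
\]
With $H=\normmax h$ we obtain
\[
\ip{e,g}=\ip{v,h}\le\sigma H-|v_i|(H-|h_i|)
\le\sigma H-\theta\sigma^2(H-|h_i|).
\]
The right side is nondecreasing in $\sigma\in[0,1]$, and its value at
$\sigma=1$ gives (a).

(b) If $n_i=1$, then $v_i=\lambda e_i$ with $\lambda\ge\theta\sigma^2$. So
\[
\sum_j|v_j-\theta e_j|=\max\{\sigma-\theta,\ \sigma+\theta-2\lambda\}
\le1-\theta,
\]
because $\sigma-2\theta\sigma^2\le1-2\theta$ on $[0,1]$. It remains to note
that $\ip{e,g-\theta h}=\ip{v-\theta e,h}$.

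(c) Let $g'$ and $h'$ be obtained from $g$ and $h$ by setting to zero the
blocks outside $\Omega$, and let $h''=h-h'$. Since $(1+b)(\rho-b)\le\rho$, we
have $\normmax{h+bh''}\le\rho$. For $i\in\Omega$ this gives
$\ip{g_i,g_i+b(Ah'')_i}\le\rho|g_i|$, and so $\ip{g_i,(Ah'')_i}\le a/b$.
Consequently
\begin{align*}
2\norm{g'}^2-2\alpha a/b&\le2\ip{g',Ah'}=\ip{g',h'}+\ip{g',(2A-I)h'}\\
&\le\ip{g',h'}+\tfrac12\big(\norm{g'}^2+\norm{h'}^2\big)\\
&=\norm{g'}^2+\norm{h'}^2-\tfrac12\norm{g'-h'}^2 .
\end{align*}
Moreover $|h_i|^2-|g_i|^2\le\rho^2-|g_i|^2\le2a$ for $i\in\Omega$. Thus
$\frac12\norm{g'-h'}^2\le2\alpha a+2\alpha a/b\le4\alpha a/b$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Put $\theta=1/(4\alpha)$ and suppose that $Z$ is not a single point. After
multiplying all the norms by one constant, we may assume that its diameter for
$\normmax\cdot$ is $21/20$. We shall find a block which keeps an almost
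maximal distance from an invariant set during many rounds. Its projection on
that set hardly moves at some simultaneous update, and this will prevent the
block from filling out $Z_i$.

\medskip\noindent
(\textit{i}) \emph{An invariant set.} Define
\[
C_i=\{\xi:\ |\xi-w|\le1\ \text{ for all }w\in Z_i\},\qquad C=\prod_iC_i .
\]
By Jung's theorem \cite{Jung}, a set of diameter $D$ in a euclidean space lies
in a closed ball of radius $D/\sqrt2$. So $Z_i$ lies in a ball of radius
$3/4$, whose center belongs to $C_i$. In particular $C_i$ is a nonempty
compact convex set. Lemma \ref{minimal}(a) and $(h_2)$ give $F(C)\subset C$.

Let $\Pi_i$ be the projection on $C_i$, let $\Pi=(\Pi_1,\dots,\Pi_\alpha)$,
and put $\varphi_i=\dist(\cdot,C_i)$. By Lemma \ref{firm}(a),
\begin{equation}\label{self}
\varphi_i(F_i(x))\le|F_i(x)-F_i(\Pi x)|
\le\theta\varphi_i(x_i)+(1-\theta)\varphi(x).
\end{equation}
Hence Lemma \ref{lyap} applies. The limit $r=\max_Z\varphi$ of the $r_k$ is at
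most $3/4$. It is positive, since $Z$ has diameter greater than $1$ and so is
not contained in $C$.

Take $m$ and $K$ from Lemma \ref{minimal}(b) with $\eps=1/16$, and put
\[
M=m+\alpha+1,\qquad \Lambda=2+\frac{8(2+\sqrt{8\alpha})}{r},\qquad
\beta=\frac{\theta}{64\Lambda}.
\]
By Lemma \ref{lyap}(c) with $\gamma=\beta^{3\alpha+1}$, we can fix $k\in K$
such that
\begin{equation}\label{flat}
r_k\le\frac78,\qquad r_k-r_{k+M}\le t^{3\alpha+1},\qquad
\text{where }W=W_M(k),\quad t=\beta^W .
\end{equation}
Note that $t\le\theta^W$ and $t^2\le r/2$.

\medskip\noindent
(\textit{ii}) \emph{Choice of a simultaneous update.} For $p\ge p_k$ put
$e_i(p)=r_k-\varphi_i(x_i^p)\ge0$. From (\ref{self}) and Lemma \ref{lyap}(a)
we get $e_i(p+1)\ge\theta e_i(p)$, and so
\begin{equation}\label{back}
e_i(p)\le e_i(p')/t\qquad(p_k\le p\le p'\le p_{k+M}).
\end{equation}
For $0\le l\le\alpha$ let
\[
\Omega_l=\{i:\ e_i(p_{k+m+l})\le t^{3l}\}.
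\]
By (\ref{back}), $\Omega_{l+1}\subset\Omega_l$. The maximum defining $r_{k+M}$
is attained by some block at some time in $[p_{k+m+\alpha},p_{k+M}]$, and by
(\ref{flat}) and (\ref{back}) this block belongs to $\Omega_\alpha$. We thus
have $\alpha+1$ nested nonempty subsets of $\Ia$, so that
$\Omega_l=\Omega_{l+1}$ for some $l<\alpha$. Call this set $\Omega$, and put
$q=p_{k+m+l}$, $b=t^{3l}$ and $a=t^2b$. Using (\ref{back}) once more,
\begin{equation}\label{gap}
e_j(q)>b\quad(j\notin\Omega),\qquad
e_i(p)\le a\le t^2\quad(i\in\Omega,\ p_k\le p\le q+1).
\end{equation}

\medskip\noindent
(\textit{iii}) \emph{The projected iterates.} Fix $i\in\Omega$. Let
$q=q_0>q_1>\dots>q_{L-1}$ be the times in $[p_k,q]$ at which block $i$ is
updated. Then $1\le L\le W$. Put
\[
\xi_0=x_i^{q+1},\qquad \xi_{j+1}=x_i^{q_j},\qquad y^j=\Pi z^{i,q_j}
\qquad(0\le j<L),
\]
and $\eta_j=\Pi_i\xi_j$ for $0\le j\le L$. The points $\xi_0,\dots,\xi_L$ are
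the values taken by block $i$ during $[p_k,q+1]$, in reverse order. For $j<L$
we have $\xi_j=F_i(z^{i,q_j})$ and $y^j_i=\eta_{j+1}$.

By (\ref{gap}), $|\xi_j-\eta_j|\ge r_k-t^2\ge r/2$. On the other hand
$F_i(y^j)\in C_i$, and $|\xi_j-F_i(y^j)|\le r_k$ by (\ref{self}). The
projection inequality gives
\[
|F_i(y^j)-\eta_j|^2\le|\xi_j-F_i(y^j)|^2-|\xi_j-\eta_j|^2\le2t^2 ,
\]
and therefore
\begin{equation}\label{proj}
|F_i(y^j)-\eta_j|\le2t\qquad(0\le j<L).
\end{equation}

\medskip\noindent
(\textit{iv}) \emph{The projection hardly moves at time $q$.} By $(h_0)$,
$x^{q+1}=F(x^q)$ and $y^0=\Pi x^q$. Put $h=x^q-y^0$ and $g=F(x^q)-F(y^0)$. By
(\ref{self}) and (\ref{gap}), Lemma \ref{firm}(c) applies with $\rho=r_k$, and
it gives $|g_i-h_i|\le\sqrt{8\alpha}\,t$. Now $h_i=\xi_1-\eta_1$ and
$g_i=\xi_0-F_i(y^0)$. With $\nu=\xi_0-\eta_0$, inequality (\ref{proj}) yields
\[
|h_i-\nu|\le(2+\sqrt{8\alpha})\,t .
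\]
Let $d=|\eta_0-\eta_1|$ and $\mu=(\eta_0+\eta_1)/2$. For $w\in Z_i$ the
parallelogram law gives $|\mu-w|^2\le1-d^2/4$, so $|\mu-w|\le1-d^2/8$. Hence
$\mu+(d^2/8)h_i/|h_i|\in C_i$. The vectors $h_i$ and $\nu$ are outer normals to
$C_i$ at $\eta_1$ and $\eta_0$ respectively. It follows that
\[
\frac{d^2}{4}|h_i|\le\ip{h_i,\eta_1-\eta_0}\le\ip{h_i-\nu,\eta_1-\eta_0}
\le d\,|h_i-\nu| .
\]
Since $|h_i|\ge r/2$, we conclude that
\begin{equation}\label{rest}
|\eta_0-\eta_1|\le(\Lambda-2)\,t .
\end{equation}

\medskip\noindent
(\textit{v}) \emph{A point of $Z_i$ far from all the $\eta_j$.} As
$\xi_0\notin C_i$, the point $\eta_0$ lies on the boundary of $C_i$. So
$|\eta_0-w_0|=1$ for some $w_0\in Z_i$. By Lemma \ref{minimal}(a) we can choose
successively $v^l\in Z$ and $w_{l+1}\in Z_i$ with
\[
F_i(v^l)=w_l,\qquad w_{l+1}=v^l_i\qquad(l\ge0).
\]
Put $E(j,l)=1-|\eta_j-w_l|\ge0$. For $j<L$ we have $\normmax{y^j-v^l}\le1$,
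because $y^j\in C$ and $v^l\in Z$. By (\ref{proj}) and Lemma \ref{firm}(a),
\[
|\eta_j-w_l|\le2t+|F_i(y^j)-F_i(v^l)|
\le2t+\theta|\eta_{j+1}-w_{l+1}|+1-\theta .
\]
This inequality and (\ref{rest}) give respectively
\[
E(j+1,l+1)\le\frac{E(j,l)+2t}{\theta},\qquad
E(0,l+1)\le E(1,l+1)+(\Lambda-2)t .
\]
So the numbers $E_l=\max_{0\le j\le l}E(j,l)$ satisfy $E_0=0$ and
$E_{l+1}\le(E_l+\Lambda t)/\theta$ for $l<L$. As $L\le W\le2^W$,
\begin{equation}\label{far}
E_L\le\Lambda tL\theta^{-L}\le\Lambda(2\beta/\theta)^W\le\frac1{32}.
\end{equation}

But $k\in K$ and $p_{k+m}\le q$, so $|\xi_j-w_L|\le1/16$ for some $j\le L$. For
this $j$,
\[
|\eta_j-w_L|\le\varphi_i(\xi_j)+\frac1{16}\le r_k+\frac1{16}\le\frac{15}{16}.
\]
Thus $E_L\ge1/16$, in contradiction with (\ref{far}). Hence $Z$ is a single
point.
\end{pf}

When all the blocks are scalar, Lemma \ref{firm}(b) shows that $(h_2)$ and
$(h_3)$ imply $(h_2')$. Theorem \ref{relax} then dispenses with simultaneous
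updates.

\begin{corollary}\label{scalar}
If $n_1=\dots=n_\alpha=1$, Theorem \ref{main} holds without $(h_0)$.
\end{corollary}

\section{Optimality of the hypotheses.}\label{opt}
\subsection{Necessity of the series condition.}
\begin{theorem}\label{nec}
Let $\{p_k\}$ be any strictly increasing sequence in $\N$ for which $(h_4)$
fails. There are a linear operator $F$ with scalar blocks and a synchronous
algorithm which satisfy $(h_0)$--$(h_3)$ and $(h_2')$, and for which $\{x^p\}$
does not converge.
\end{theorem}

\begin{pf}
Suppose $\sum_k2^{-W_{m_0}(k)}<\infty$ and put $m=2m_0$. Since
\[
2^{-W_m(k)/2}\le\tfrac12\big(2^{-W_{m_0}(k)}+2^{-W_{m_0}(k+m_0)}\big),
\]
the series $\sum_k2^{-W_m(k)/2}$ converges. Let $\ell=m+1$ and choose $k_0$
with
\begin{equation}\label{tail}
2\cdot3^\ell\sum_{k\ge k_0}2^{-W_m(k)/2}\le\frac12 .
\end{equation}

\noindent
(\textit{i}) \emph{The operator.} Take $n=\alpha=2\ell$ and
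\[
G(x)=(-x_n,x_1,\dots,x_{n-1}),\qquad F=\tfrac12(I+G).
\]
The map $G$ is a linear isometry for both norms, so $(h_1)$, $(h_2)$, $(h_2')$
and $(h_3)$ hold. As $G^n=-I$ and $n$ is even, $F$ is invertible. We extend
the coordinates to all integer indices by $x_{i+n}=-x_i$. Then
$F_i(x)=(x_i+x_{i-1})/2$ for every $i$.

\medskip\noindent
(\textit{ii}) \emph{The algorithm.} For $j\ge0$ put $q_j=p_{k_0+jm}$ and
$I_j=\{j\ell+1,\dots,(j+1)\ell\}$. Update all the coordinates if $p<q_0$ or if
$p$ is one of the $p_k$. At the other times $p\in[q_j,q_{j+1})$, let $J(p)$ be
$I_{j+1}$ reduced modulo $n$. Choose $x^0$ so that $x^{q_0}=(1,\dots,1)$. Then
$\normmax{x^p}\le1$ for $p\ge q_0$.

\medskip\noindent
(\textit{iii}) \emph{Divergence.} Let $\delta_0=0$ and
$\delta_{j+1}=\delta_j+2\cdot3^\ell\,2^{-(q_{j+1}-q_j)/2}$. By (\ref{tail}),
$\delta_j\le1/2$. We prove by induction that
\begin{equation}\label{front}
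x_i^{q_j}\ge1-\delta_j\qquad(i\in I_j).
\end{equation}
This is clear for $j=0$; assume it for $j$. During $[q_j,q_{j+1})$ the
coordinates in $I_j$ are updated exactly $m$ times, all together. After
$c\le m$ of these updates, the last $\ell-c$ of them are still at least
$1-\delta_j$. In particular $x^p_{(j+1)\ell}\ge1-\delta_j$ for
$q_j\le p\le q_{j+1}$. For $0\le i\le\ell$ and $0\le\tau\le q_{j+1}-q_j$ put
\[
y_i^\tau=\max\big\{0,\ 1-\delta_j-x^{q_j+\tau}_{(j+1)\ell+i}\big\}.
\]
Then $y_0^\tau=0$ and $y_i^0\le2$. The coordinates in $I_{j+1}$ are updated at
every step, so $y_i^{\tau+1}\le(y_i^\tau+y_{i-1}^\tau)/2$ for $i\ge1$. By
induction on $\tau$,
\[
y_i^\tau\le2\cdot3^i(2/3)^\tau\le2\cdot3^\ell\,2^{-\tau/2}.
\]
Taking $\tau=q_{j+1}-q_j$ gives (\ref{front}) for $j+1$.

Since $cn+1\in I_{2c}$, we obtain $(-1)^cx_1^{q_{2c}}\ge1/2$ for all $c\ge0$.
So $\{x^p\}$ does not converge.
\end{pf}

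Theorems \ref{main}, \ref{relax} and \ref{nec} together give the announced
criterion.

\begin{corollary}\label{iff}
For a strictly increasing sequence $\{p_k\}$ in $\N$, the following are
equivalent.
\begin{enumerate}[(a)]
\item Condition $(h_4)$ holds.
\item Every synchronous algorithm satisfying $(h_0)$--$(h_3)$ converges.
\item Every algorithm (\ref{algo}) with rounds $\{p_k\}$ satisfying
$(h_0)$--$(h_3)$ converges.
\item Every algorithm (\ref{algo}) with rounds $\{p_k\}$ satisfying $(h_1)$
and $(h_2')$ converges.
\end{enumerate}
In (b), (c) and (d) the number of blocks and their dimensions are arbitrary.
\end{corollary}

\subsection{The logarithmic threshold.}
\begin{proposition}\label{growth}
Condition $(h_4)$ holds if $\liminf_kp_k/(k\log k)=0$. It fails if
$\liminf_k(p_{k+1}-p_k)/\log k>0$. When the gaps $p_{k+1}-p_k$ are
nondecreasing, it is thus equivalent to
$\liminf_k(p_{k+1}-p_k)/\log k=0$.
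\end{proposition}

\begin{pf}
We have $\sum_{k<N}W_m(k)\le mp_{N+m}$, so by convexity
\[
\sum_{k<N}2^{-W_m(k)}\ge N\,2^{-mp_{N+m}/N}.
\]
Under the first assumption the right side is $N^{1-o(1)}$ along a subsequence.
If $p_{k+1}-p_k\ge c\log k$ for large $k$, the series converges as soon as
$mc\log2>1$. For nondecreasing gaps, $p_k\le p_0+k(p_{k+1}-p_k)$, so one of
the two cases occurs.
\end{pf}

For example, Theorem \ref{main} covers every synchronous algorithm whose
simultaneous updates have positive upper density, however long the intervals
between them may be. For relaxed operators the threshold can be stated without
rounds.

\begin{corollary}\label{log}
Suppose $(h_1)$ and $(h_2')$. Suppose also that, for every $p$, the delays at
time $p$ are at most $B(p)$ and each block is updated at some time in
$[p,p+B(p)]$. If $B(p)=o(\log p)$, then $\{x^p\}$ converges to a fixed point of
$F$. For every $c>0$ this becomes false if one only assumes $B(p)\le c\log p$
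for large $p$, even for linear synchronous algorithms.
\end{corollary}

\begin{pf}
Let $p_0=0$, and let $p_{k+1}$ be the least integer greater than $p_k$ which
meets the two requirements for a round. It exists because $p-B(p)\to\infty$.
Given $\eps>0$, the integer $p_k+\lfloor3\eps\log p_k\rfloor$ meets these
requirements when $k$ is large. So $p_{k+1}-p_k=o(\log p_k)$. This gives
$p_k=o(k\log p_k)$, hence $p_k\le k^2$ for large $k$, and finally
$p_k=o(k\log k)$. Proposition \ref{growth} and Theorem \ref{relax} give the
convergence. For the last assertion, apply Theorem \ref{nec} with
$p_{k+1}-p_k=\lceil(c/2)\log(k+2)\rceil$.
\end{pf}

\subsection{Necessity of simultaneous updates.}
Corollary \ref{scalar} does not extend to blocks of dimension two.

\begin{proposition}\label{gs}
There is a linear operator with blocks of dimension $2$ which satisfies
$(h_1)$, $(h_2)$ and $(h_3)$, and for which the Gauss--Seidel algorithm does
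not converge.
\end{proposition}

\begin{pf}
Identify $\R^2$ with $\mathbb C$ and take $\alpha=40$. For a small $\tau>0$
put $\omega=e^{40\mathrm i\tau}\ne1$ and
\[
Ux=(\omega x_{40},x_1,\dots,x_{39}),\qquad
f(\zeta)=\frac{6\zeta+5\zeta^2+9\zeta^{40}}{20},\qquad F=f(U).
\]
Since $U$ is an isometry for $\normmax\cdot$, hypothesis $(h_2)$ holds, and so
does $(h_1)$. The map $U$ is unitary and $U^{40}=\omega I$. To obtain $(h_3)$
it is therefore enough to check that $|2f(e^{\mathrm i\tau}\zeta)-1|\le1$
whenever $\zeta^{40}=1$. If $\zeta\ne1$ and $c=\operatorname{Re}\zeta$, then
\[
|2f(\zeta)-1|^2=\frac{|-1+6\zeta+5\zeta^2|^2}{100}
=1-\frac{(1-c)(7-5c)}{25}<1,
\]
and the inequality persists for small $\tau$. For $\zeta=1$, let
$\mu_1=(6+10+360)/20=18.8$ and $\mu_2=(6+20+14400)/20=721.3$. Then
\[
|2f(e^{\mathrm i\tau})-1|^2=1+4\big(\mu_1^2-\mu_2/2\big)\tau^2+O(\tau^3),
\]
and $\mu_1^2-\mu_2/2=-7.21<0$. So $(h_3)$ holds for small $\tau$.

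Start from $x^0=(1,\dots,1)$ and update the blocks in the order $1,\dots,40$.
If $x_j=\omega$ for $j<i$ and $x_j=1$ for $j\ge i$, then
$(Ux)_i=(U^2x)_i=(U^{40}x)_i=\omega$, so that $F_i(x)=\omega$. Each sweep thus
multiplies the vector by $\omega$, and $x^{40k}=\omega^kx^0$ does not
converge.
\end{pf}

Here $p_k=40k$ is a sequence of rounds satisfying $(h_4)$. So $(h_0)$ cannot
be removed from Theorem \ref{main}. By Theorem \ref{relax}, this operator does
not satisfy $(h_2')$, which shows that Theorem \ref{main} is not a special
case of Theorem \ref{relax}.

\section{Applications.}\label{app}
In this section $\{p_k\}$ is a sequence of rounds satisfying $(h_4)$.

\subsection{Zeros of maximal monotone operators.}
The proximal mapping $(I+T)^{-1}$ of a maximal monotone operator $T$ is
defined on all of $\Rn$ and satisfies $(h_3)$, and its fixed points are the
zeros of $T$; see Rockafellar \cite{Rock}. It is used in \cite{AB} with the
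Jacobi algorithm, and in \cite{Ben} with bounded delays for a strongly
monotone $T$. The next result allows partial updates, unbounded delays and
several zeros.

\begin{corollary}
Let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$, and suppose that
\[
\normmax{x-y}\le\normmax{x-y+v-w}\qquad(v\in Tx,\ w\in Ty).
\]
If $(h_0)$ holds, or if all the blocks are scalar, then the algorithm
(\ref{algo}) for $F=(I+T)^{-1}$ converges to a zero of $T$.
\end{corollary}

\begin{pf}
The displayed inequality is $(h_2)$ for $F$. Apply Theorem \ref{main} or
Corollary \ref{scalar}.
\end{pf}

\subsection{Variational inequalities.}
Let $X=\prod_iX_i$ with each $X_i\subset\R^{n_i}$ nonempty, closed and convex,
and let $P_X$ be the projection on $X$. Given $A:\Rn\to\Rn$ of class $C^1$, we
look for $x^*\in X$ with
\begin{equation}\label{vi}
\ip{A(x^*),x-x^*}\ge0\qquad(x\in X).
\end{equation}
Below, $|\cdot|$ also denotes the operator norm between two blocks.

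\begin{corollary}\label{corvi}
Suppose that (\ref{vi}) has a solution and that, for some $\gamma>0$,
\[
|I-\gamma\,\partial_iA_i(x)|+\gamma\sum_{j\ne i}|\partial_jA_i(x)|\le1
\qquad\text{for all $x$ and $i$.}
\]
Then, for any $\theta\in(0,1)$, the algorithm (\ref{algo}) for
$F=\theta I+(1-\theta)P_X(I-\gamma A)$ converges to a solution of (\ref{vi}).
\end{corollary}

\begin{pf}
By the mean value inequality, $I-\gamma A$ is nonexpansive for
$\normmax\cdot$. So is $P_X$, which acts block by block. The fixed points of
$F$ are the solutions of (\ref{vi}), and Theorem \ref{relax} applies.
\end{pf}

\subsection{Minimization of functionals.}
\begin{corollary}
Let $f:\Rn\to\R$ be convex, of class $C^2$, and attain its minimum on $X$.
Suppose that, at every point and for every $i$, the eigenvalues of
$\partial^2_{ii}f$ lie between $\sum_{j\ne i}|\partial^2_{ij}f|$ and
$1/\gamma$, where $\gamma>0$. Then, for any $\theta\in(0,1)$, the algorithm
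(\ref{algo}) for $F=\theta I+(1-\theta)P_X(I-\gamma\nabla f)$ converges to a
minimizer of $f$ on $X$.
\end{corollary}

\begin{pf}
If $\lambda$ is the least eigenvalue of $\partial^2_{ii}f$, then
$|I-\gamma\,\partial^2_{ii}f|=1-\gamma\lambda$. Corollary \ref{corvi} therefore
applies to $A=\nabla f$.
\end{pf}

\end{document}
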